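# Fast convergence of every analytic observable in the solution of full-rank systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould, Orban, Sartenaer and Toint showed that, near a root where the Jacobian is nonsingular and Lipschitz continuous, a path-following variant of Newton's method attains any Q-order below two in those components in which the tangent to the path is nonzero. Under the same assumptions and at the same asymptotic cost, we remove the dependence on the tangent and raise the order to two. A single sequence of iterates makes the error $E_k$ in *every* real-analytic function of the unknowns, and in every linear combination of the residuals, satisfy $|E_{k+1}|\le\omega_k|E_k|^2$ from some iteration on. This iteration depends on the function, and $\omega_k\to\infty$ may be prescribed to grow arbitrarily slowly. For finitely many such nonconstant functions given in advance, for instance all components of the iterate and of the residual, an adaptive rule gives exactly Q-quadratic convergence. Both results hold in separable Banach spaces. The factor $\omega_k$ cannot be removed for all functions at once. In dimension at least two, under these assumptions alone, no deterministic method that evaluates the system and its Jacobian only at its iterates can guarantee both normwise Q-quadratic convergence and an eventually decreasing error in every linear functional.

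**Key words.** nonlinear systems of equations, path-following methods, componentwise Q-quadratic convergence, lower bounds

## 1. Introduction

Let $F:X\to Y$ be a continuously differentiable map between nonzero real separable Banach spaces, with derivative $J(x)$, and let $x^*$ solve

$$F(x)=0. \tag{1.1}$$

The reader may take $X=Y=\mathbb R^n$, in which case $f_1,\dots,f_n$ denote the components of $F$. Our standing assumptions are

**A1.** $J_*=J(x^*)$ has a bounded inverse, and

**A2.** $J$ is Lipschitz continuous near $x^*$.

Newton's method then converges locally and Q-quadratically in norm. One often wants a number $\phi(x^*)$ rather than $x^*$ itself: a coordinate, a combination of controls and states, an energy or an eigenvalue. We call such a real-valued function $\phi$ an *observable*. The normwise rate does not ensure that an iteration improves $\phi$, however late it is performed.

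Gould, Orban, Sartenaer and Toint [9] treated this difficulty for coordinates. They take Newton steps for a perturbed system $F(x)=h(x,\mu)$, whose solutions form a path $x^*+\mu x'+O(\mu^2)$, and drive $\mu$ to zero. Their main result [9, Theorem 3.1] gives any Q-order $\theta<2$ for each component with $x'_i\ne0$, using asymptotically one linear system per iteration. The same holds for each residual with $[J_*x']_j\neq0$ [9, Theorem 3.2]. They also observe that, for smoother $F$, the choice $h=\mu J(x)\mathbf 1$ makes all the $x'_i$ nonzero, where $\mathbf 1$ is the vector of ones. Whatever the tangent, however, a hyperplane of linear observables annihilates it, and these may behave badly.

*Example 1.1.* We append one equation to [9, Example 1.1]. Let

$$F(x)=(x_1^2+x_2,\;x_2^2+x_1,\;x_3),\qquad h=(0,0,\mu).$$

The Newton step for $F(x)=h$ maps $(\xi,0,x_3)$ to $(0,\xi^2,\mu)$, and $(0,\xi,x_3)$ to $(\xi^2,0,\mu)$. For small $\xi\ne0$, the error in $x_1$ is therefore alternately zero and nonzero, however $\mu$ is updated. For any $v\ne0$, a linear change of the equations or variables gives a similar example for $h=\mu v$ or $h=\mu J(x)v$, with a linear combination of the variables in place of $x_1$. □

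The analysis of [9] grew out of one for primal-dual interior-point methods [8]. Heeman and Forsgren [11] have since used extrapolation of degree $\ell$ to reach any order below $\ell+1$ in that setting, again for components with a nonzero tangent entry. Obara, Okuno and Takeda [13] extend the near-quadratic rate of [8] to manifolds. Tying the perturbation to the current residual is a standard way to obtain a quadratic rate in norm [6]. We know of no earlier Q-rate that holds for all linear observables simultaneously.

Under **A1**–**A2**, we prove the following local results.

1. With asymptotically one Newton step per iteration, a single sequence gives $|E_{k+1}|\le\omega_k|E_k|^2$ eventually for every analytic observable, every linear combination of residuals and a class of nonsmooth observables. Here $\omega_k\to\infty$ is arbitrary, and the algorithm does not know the observables (Theorem 3.1).
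2. For finitely many prescribed observables that are regular in the sense of Definition 2.1, one can have $|E_{k+1}|=\Theta(|E_k|^2)$. In $\mathbb R^n$ this covers all the $x_i$ and $f_j$ together, without knowledge of any problem constant (Theorem 3.2).
3. For $n\ge2$, no deterministic method that evaluates $F$ and $J$ only at its iterates can guarantee the first statement with bounded $\omega_k$, even for linear observables (Theorem 4.1).

From [9] we keep the perturbed system and the principle that the perturbation should dominate the linearization error. The new ingredient is a direction of perturbation that turns very slowly, so that no homogeneous polynomial becomes too small along it. This resembles symbolic perturbation in computational geometry [5]. We build the direction from powers of primes, a device that underlies Bohr's correspondence between power series and Dirichlet series [3] and is also used in sparse interpolation [1]. The lower bound is an adversary argument in the tradition of [4,12].

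Iteration indices are superscripts on vectors and subscripts on scalars. We write

$$\bar x^k=x^k-x^*,\qquad \rho_k=\|F(x^k)\|,\qquad E_k=\phi(x^k)-\phi(x^*).$$

The symbols $O$, $o$ and $\Theta$ have their usual meaning, and $\alpha_k\sim\beta_k$ means $\alpha_k/\beta_k\to1$.

Section 2 states the algorithm, §3 establishes its rate and §4 proves the lower bound. Applications are given in §5, the hypotheses are discussed in §6, and §7 concludes.

## 2. A variant of Newton's method with a turning perturbation

We first specify the observables. A continuous $m$-homogeneous polynomial is a function $P(u)=A(u,\dots,u)$ with $A$ a bounded symmetric $m$-linear form. A subset of $\mathbb R^r$ is semialgebraic if it is a finite Boolean combination of sets defined by polynomial sign conditions. A function is semialgebraic if its graph is.

**Definition 2.1.** An observable $\phi:X\to\mathbb R$ is *regular*, of degree $m\ge1$, if

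$$\phi(x^*+u)=\phi(x^*)+P(u)+O(\|u\|^{m+\nu})\qquad(u\to0) \tag{2.1}$$

for some $\nu>0$ and some nonzero continuous $m$-homogeneous polynomial $P$. It is *composite* if $\phi=\Psi(\psi_1,\dots,\psi_r)$ near $x^*$, where the $\psi_i$ are real-analytic near $x^*$ and $\Psi:\mathbb R^r\to\mathbb R$ is continuous and semialgebraic.

Every nonzero bounded linear functional of $x$ is regular. By **A1**–**A2**, so is every nonzero bounded linear functional of $F(x)$. A $C^\infty$ function is regular if one of its derivatives of positive order is nonzero at $x^*$. This includes all analytic functions that are not constant near $x^*$. Composite observables include the $\ell_1$ and $\ell_\infty$ norms of finite vectors of analytic functions, and the ordered singular values of an analytic matrix function.

Fix a finite or infinite sequence of unit vectors $v_1,v_2,\dots$ whose span is dense in $Y$. In $\mathbb R^n$ any normalized basis will do. Let $\pi_1=2,\pi_2=3,\dots$ be the primes, and define

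$$d(t)=\sum_i\left(\frac{2}{\pi_i}\right)^{t}v_i,\qquad t\ge3. \tag{2.2}$$

Since $\sum_{j\ge1}(2/(2j+1))^3<1/2$, we have $\|d(t)\|\le3/2$. Dominated convergence gives $d(t)\to v_1$ as $t\to\infty$. We call $t$ the *level*.

The algorithm has a parameter $p>1$, the order of its step. For Newton's method, $p=2$.

---

**Algorithm 2.1: Root finding with a turning perturbation**

Given $x^0\in X$, set $k=0$ and $t_0=3$.

**Step 1** [*Update*]. Stop if $\rho_k=0$. If $k\ge1$, choose $t_k\in[t_{k-1},t_{k-1}+1]$. Set

$$\mu_k=\min\{e^{t_k^2}\rho_k^{\,p},\ \rho_k^{(p+1)/2}\},\qquad h^k=\mu_k\,d(t_k). \tag{2.3}$$

**Step 2** [*Trial point*]. Compute a step $s^k$ from $x^k$ for the system $F(x)=h^k$, and put $x^k_{\rm S}=x^k+s^k$.

**Step 3** [*Safeguard*]. If $\|F(x^k_{\rm S})\|\le\rho_k/2$, set $x^{k+1}=x^k_{\rm S}$. Otherwise, or if the step is undefined, obtain $x^{k+1}$ from any inner iteration.

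**Step 4** [*Loop*]. Increase $k$ by one and go to Step 1.

---

The basic choice in Step 2 is the Newton step

$$J(x^k)s^k=h^k-F(x^k). \tag{2.4}$$

The analysis uses only the following property.

**A3.** There is a constant $\kappa$ such that, whenever $x^k$ lies in some fixed neighbourhood of $x^*$, the step is defined and

$$\|s^k\|\le\kappa\rho_k,\qquad \|F(x^k+s^k)-h^k\|\le\kappa\rho_k^{\,p}.$$

The next lemma records classical estimates [14,15] in this form.

**Lemma 2.1.** *Suppose that* **A1**–**A2** *hold.*

*(i) If $\|J(x^k)s^k+F(x^k)-h^k\|\le\kappa_0\rho_k^2$ for a constant $\kappa_0$ and all $x^k$ near $x^*$, then* **A3** *holds whenever $p\le2$. This applies in particular to (2.4).*

*(ii) If $x^k_{\rm S}$ results from $\ell$ iterations $y^+=y-J(x^k)^{-1}(F(y)-h^k)$ started at $x^k$, then* **A3** *holds whenever $p\le\ell+1$.*

*Proof.* Near $x^*$, the inverse of $J(x^k)$ is uniformly bounded, and $\|h^k\|\le\frac32\rho_k^{(p+1)/2}\le\rho_k$ at every level.

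In case (i), it follows that $\|s^k\|=O(\rho_k)$. The claim then follows from $F(x^k+s^k)=F(x^k)+J(x^k)s^k+O(\|s^k\|^2)$.

In case (ii), if $y=x^k+O(\rho_k)$, then $y^+=x^k+O(\rho_k)$ and

$$F(y^+)-h^k=\int_0^1\big[J(y+\tau(y^+-y))-J(x^k)\big](y^+-y)\,d\tau=O\big(\rho_k\|F(y)-h^k\|\big).$$

We apply this $\ell$ times, starting from $\|F(x^k)-h^k\|\le2\rho_k$. ■

Part (i) permits errors of size $O(\rho_k)$ in the Jacobian and $O(\rho_k^2)$ in the linear solve. As in [9], we leave global convergence to the inner iteration and assume

**A4.** Algorithm 2.1 generates an infinite sequence having $x^*$ as a limit point.

The proof of Lemma 3.1 shows that, if $x^0$ is close enough to $x^*$, either **A4** holds or the algorithm stops at $x^*$.

## 3. Fast local convergence

We begin by showing that the safeguards are eventually inactive, for any choice of levels.

**Lemma 3.1.** *Suppose that* **A1**–**A4** *hold, and let $\sigma=(p+3)/4>1$. Then $x^k\to x^*$. There is a $c>0$ such that, for all large $k$,*

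$$x^{k+1}=x^k_{\rm S},\qquad \log(1/\rho_k)\ge c\,\sigma^k,\qquad \mu_k=e^{t_k^2}\rho_k^{\,p}. \tag{3.1}$$

*Moreover,*

$$t_k^2=o\big(\log(1/\mu_k)\big). \tag{3.2}$$

*Proof.* Choose a ball $\mathcal B$ about $x^*$ on which **A3** applies and

$$\alpha^{-1}\|x-x^*\|\le\|F(x)\|\le\alpha\|x-x^*\|$$

for some $\alpha\ge1$. Since $1<\sigma<(p+1)/2<p$, there is a smaller concentric ball $\mathcal B'$ such that $x^k\in\mathcal B'$ implies $x^k_{\rm S}\in\mathcal B$ and

$$\|F(x^k_{\rm S})\|\le\tfrac32\rho_k^{(p+1)/2}+\kappa\rho_k^{\,p}\le\rho_k^\sigma\le\frac{\rho_k}{2\alpha^2}.$$

The trial point is then accepted, and $\|\bar x^{k+1}\|\le\frac12\|\bar x^k\|$. By **A4**, some iterate lies in $\mathcal B'$, and hence so do all later ones. This proves convergence and the first two parts of (3.1).

Since $t_k\le k+3$, we obtain $t_k^2=o(\log(1/\rho_k))$. The first term in the minimum in (2.3) is therefore eventually the smaller, and $\log\mu_k\sim p\log\rho_k$. This gives the last part of (3.1) and (3.2). ■

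The next lemma is the reason for the choice (2.2).

**Lemma 3.2.** *For every nonzero continuous $m$-homogeneous polynomial $Q$ on $Y$, there are $a\ne0$ and $b\ge0$ such that $Q(d(t))\sim a\,e^{-bt}$ as $t\to\infty$.*

*Proof.* Let $A$ be the symmetric form of $Q$. Expanding by multilinearity gives

$$Q(d(t))=2^{mt}\sum_{N\ge2^m}a_NN^{-t},\qquad a_N=\sum_{\pi_{i_1}\cdots\pi_{i_m}=N}A(v_{i_1},\dots,v_{i_m}),$$

where $\sum_N|a_N|N^{-3}\le\|A\|(\sum_i\pi_i^{-3})^m<\infty$.

By unique factorization, the tuples contributing to one $a_N$ are permutations of each other. By symmetry, their contributions are equal. If every $a_N$ vanished, $A$ would therefore vanish on all tuples of the $v_i$, and hence everywhere by density.

Let $N_0$ be the least $N$ with $a_N\ne0$. Dominated convergence gives $\sum_Na_N(N_0/N)^t\to a_{N_0}$. The claim follows with $a=a_{N_0}$ and $b=\log(N_0/2^m)$. ■

Thus a polynomial decays at most exponentially along $d(t)$. The normalized residuals follow $d(t)$ with a much smaller error.

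**Lemma 3.3.** *Suppose that* **A1**–**A4** *hold and that $t_k\to\infty$. Then*

$$F(x^{k+1})=\mu_k\big[d(t_k)+O(e^{-t_k^2})\big],\qquad \bar x^{k+1}=\mu_kJ_*^{-1}\big[d(t_k)+O(e^{-t_k^2})\big], \tag{3.3}$$

*and, for some $\gamma>0$,*

$$\rho_{k+1}\sim\mu_k,\qquad \log(1/\rho_k)\sim\gamma p^k. \tag{3.4}$$

*Proof.* By (3.1), $\rho_k^{\,p}=\mu_ke^{-t_k^2}$ for large $k$, so the first part of (3.3) follows from **A3**. Since $\|d(t_k)\|\to1$, we obtain $\rho_{k+1}\sim\mu_k$.

By **A1**–**A2**, $\bar x^{k+1}=J_*^{-1}F(x^{k+1})+O(\mu_k^2)$. By (3.2), $\mu_k=o(e^{-t_k^2})$. This proves the second part of (3.3).

Finally, $L_k=\log(1/\rho_k)$ satisfies $L_{k+1}=pL_k-t_k^2+o(1)$. Hence $L_{k+1}/(pL_k)=1+O(k^2\sigma^{-k})$. These ratios are eventually positive and their deviations from one are summable, so $L_k/p^k$ has a finite positive limit. ■

**Lemma 3.4.** *Suppose that* **A1**–**A4** *hold and that $t_k\to\infty$. If $\phi$ is regular of degree $m$, there are $a\ne0$ and $b\ge0$ such that*

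$$E_{k+1}\sim a\,\mu_k^m\,e^{-bt_k}. \tag{3.5}$$

*Proof.* With $P$ as in (2.1), the polynomial $Q=P\circ J_*^{-1}$ is nonzero, $m$-homogeneous and Lipschitz continuous on bounded sets. Therefore (2.1) and (3.3) give

$$E_{k+1}=\mu_k^m\big[Q(d(t_k))+O(e^{-t_k^2})+O(\mu_k^\nu)\big].$$

By (3.2), $\mu_k^\nu=o(e^{-t_k^2})$. Since $e^{-t_k^2}=o(e^{-bt_k})$ for every $b$, Lemma 3.2 completes the proof. ■

For composite observables we use two standard facts [2, Chapter 2]. First, sums, products and quotients of semialgebraic functions are semialgebraic, as are the sets defined by inequalities between them. Second, by the Łojasiewicz inequality, a continuous semialgebraic $\Psi$ satisfies

$$|\Psi(\zeta)-\Psi(\zeta^*)|=O(\|\zeta-\zeta^*\|^{\beta}) \tag{3.6}$$

near any given $\zeta^*$, for some $\beta>0$.

**Lemma 3.5.** *Suppose that* **A1**–**A4** *hold and that $t_k\to\infty$. If $\phi$ is composite, then either $E_k=0$ for all large $k$, or (3.5) holds for some $a\ne0$, $m>0$ and $b\in\mathbb R$.*

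*Proof.* Call a real sequence *monomial* if it is asymptotically equivalent to $a\mu_k^me^{-bt_k}$ for some $a\ne0$ and $m,b\in\mathbb R$. Put $\psi=(\psi_1,\dots,\psi_r)$, $\zeta^k=\psi(x^{k+1})$ and $\zeta^*=\psi(x^*)$.

For a polynomial $R$ on $\mathbb R^r$, the function $R\circ\psi$ is analytic. It is therefore nonzero at $x^*$, or identically zero near $x^*$, or regular with value zero at $x^*$. By Lemma 3.4, $R(\zeta^k)$ is either eventually zero or monomial. In both cases its sign is eventually constant. Consequently:

(∗) for every semialgebraic set $S\subset\mathbb R^r$, either $\zeta^k\in S$ for all large $k$, or $\zeta^k\notin S$ for all large $k$.

Let $\eta=\Psi-\Psi(\zeta^*)$ and $y_k=\eta(\zeta^k)=E_{k+1}$. By (∗), the sign of $y_k$ is eventually constant. Assume that it is not zero.

The graph of $\eta$ is described by sign conditions on finitely many polynomials in $(\zeta,y)$. For each $\zeta$, one of these is a nonzero polynomial in $y$ that vanishes at $\eta(\zeta)$. Otherwise all their signs would be constant for $y$ near $\eta(\zeta)$, and the graph would contain a vertical segment. By (∗), one polynomial $\sum_jR_j(\zeta)y^j$ has this property at $\zeta^k$ for all large $k$.

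Discard the indices $j$ for which $R_j(\zeta^k)$ is eventually zero. At least one index remains. For large $k$, the remaining terms $T_{j,k}=R_j(\zeta^k)y_k^j$ are nonzero and sum to zero.

By (∗), one fixed index $j$ gives a term of largest modulus for all large $k$. The ratios $T_{i,k}/T_{j,k}$ then lie in $[-1,1]$. They converge, because (∗) shows that for each real $\tau$ the inequality $T_{i,k}/T_{j,k}>\tau$ is eventually true or eventually false. The ratios with $i\ne j$ sum to $-1$, so one of them has a limit $c\ne0$. For that $i$,

$$|y_k|^{\,i-j}\sim|c|\,\big|R_j(\zeta^k)/R_i(\zeta^k)\big|.$$

Since its sign is eventually constant, $y_k$ is monomial.

Finally, (3.3) and (3.6) give $|y_k|=O(\mu_k^\beta)$. Together with (3.2), this forces $m\ge\beta>0$. ■

We can now state the main theorem. The iterates in it do not depend on $\phi$.

**Theorem 3.1.** *Suppose that* **A1**–**A4** *hold and that $t_k\to\infty$. Then $x^k\to x^*$, and $x^{k+1}=x^k+s^k$ for all large $k$. Let $\phi$ be any regular observable, or any composite observable whose error is not eventually zero. There are $a\ne0$, $m>0$ and $b\in\mathbb R$ such that*

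*(i).* $\quad E_{k+1}\sim a\,\mu_k^m\,e^{-bt_k}$,

*(ii).* $\quad\dfrac{|E_{k+1}|}{|E_k|^p}=\exp\big((m+o(1))\,t_k^2\big)$,

*(iii).* $\quad\log(1/|E_k|)\sim m\gamma p^k$, *with $\gamma$ as in (3.4), and*

*(iv).* $\quad\phi(x^k)$ *is eventually strictly monotone, and* $\phi(x^k)-\phi(x^{k+1})\sim E_k$.

*Given any sequence $1\le\omega_k\to\infty$, the levels can be fixed in advance so that every regular or composite observable satisfies*

$$|E_k|^p\le|E_{k+1}|\le\omega_k|E_k|^p \tag{3.7}$$

*for all $k$ beyond an index that depends on the observable. The Newton step (2.4) gives these conclusions with $p=2$.*

*Proof.* The first assertions and (i) are Lemmas 3.1, 3.4 and 3.5. By (3.1) and (3.4), $\mu_k\sim e^{t_k^2}\mu_{k-1}^p$. Hence

$$\frac{|E_{k+1}|}{|E_k|^p}\sim|a|^{1-p}\exp\big(mt_k^2-bt_k+pbt_{k-1}\big),$$

which gives (ii) because $3\le t_{k-1}\le t_k\to\infty$.

Part (iii) follows from (i), (3.2) and (3.4). It implies that $E_{k+1}/E_k\to0$. Since $E_k$ eventually has the sign of $a$, (iv) follows.

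For the last statement, take

$$t_k=\min\Big\{t_{k-1}+1,\ \max\big\{3,\ \inf_{j\ge k}(\log\omega_j)^{1/3}\big\}\Big\}.$$

The second argument of the minimum is nondecreasing and tends to infinity. These levels are therefore admissible and tend to infinity, and $t_k^3\le\log\omega_k$ for large $k$. Thus (ii) gives (3.7). If the error is eventually zero, (3.7) is trivial. ■

By (iii), each observable reaches accuracy $\varepsilon$ within $\log_p\log(1/\varepsilon)+O(1)$ iterations. For $p=2$, this is the usual bound for Newton's method. By (iv), the change in an observable over one iteration is an asymptotically exact estimate of its error.

We now remove the factor $\omega_k$ for a finite set $\Phi$ of observables, by raising the level only when one of them misbehaves. Write $\Delta_k=\phi(x^k)-\phi(x^{k-1})$, and consider the test

$$\Delta_k\Delta_{k-1}>0\quad\text{and}\quad\left|\log\frac{|\Delta_k|}{|\Delta_{k-1}|^p}\right|\le t_{k-1}^3\qquad\text{for all }\phi\in\Phi. \tag{3.8}$$

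Set $t_0=t_1=3$ and, for $k\ge2$,

$$t_k=\begin{cases}t_{k-1}&\text{if (3.8) holds,}\\ t_{k-1}+1&\text{otherwise.}\end{cases} \tag{3.9}$$

This rule uses only the values of the observables at the iterates.

**Theorem 3.2.** *Suppose that* **A1**–**A4** *hold, that $\Phi$ is a finite set of regular observables, and that the levels obey (3.9). Then $t_k$ is eventually constant, $x^k\to x^*$, and $x^{k+1}=x^k+s^k$ for all large $k$. For every $\phi\in\Phi$, the sequence $\phi(x^k)$ is eventually strictly monotone and $|E_{k+1}|/|E_k|^p=\Theta(1)$.*

*In particular, let $X=Y=\mathbb R^n$, use the step (2.4) with $p=2$, and let $\Phi=\{x_1,\dots,x_n,f_1,\dots,f_n\}$. Then*

$$\frac{|x_i^{k+1}-x_i^*|}{|x_i^k-x_i^*|^2}=\Theta(1)\quad\text{and}\quad\frac{|f_j(x^{k+1})|}{|f_j(x^k)|^2}=\Theta(1)\qquad\text{for all }1\le i,j\le n.$$

*Proof.* Convergence and acceptance of the step follow from Lemma 3.1.

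Suppose that (3.8) fails infinitely often. Then $t_k\to\infty$, and Theorem 3.1 applies. For each $\phi\in\Phi$, it gives $\Delta_k\sim-E_{k-1}$, which eventually has a constant sign, and

$$\log\frac{|\Delta_k|}{|\Delta_{k-1}|^p}=(m+o(1))\,t_{k-2}^2=o(t_{k-1}^3).$$

Since $\Phi$ is finite, (3.8) then holds for all large $k$, a contradiction.

Hence the level is eventually constant, and (3.8) holds from then on. For each $\phi\in\Phi$, the $\Delta_k$ are thus eventually nonzero and of one sign, and $|\Delta_{k+1}|=\Theta(|\Delta_k|^p)$.

As $\phi$ is continuous at $x^*$, we have $\Delta_k\to0$, and so $\Delta_{k+1}/\Delta_k\to0$. It follows that $E_k=-\sum_{j>k}\Delta_j\sim-\Delta_{k+1}$, which proves the result. ■

## 4. Optimality of the rate

One might hope to combine the generality of Theorem 3.1 with the bounded factor of Theorem 3.2. We show that this is impossible under **A1**–**A2** alone.

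In this section $X=Y=\mathbb R^n$, with the Euclidean norm. A *method* consists of a point $x^0$ and arbitrary deterministic rules that produce $x^{k+1}$ from the data $(x^j,F(x^j),J(x^j))$, $0\le j\le k$. Memory and arithmetic are unrestricted. A method that stops is regarded as repeating its last iterate. Finitely many additional evaluations can be accommodated by counting their points as iterates.

**Theorem 4.1.** *Let $n\ge2$ and $0<\varepsilon<1$. For every method there is a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, with a unique root $x^*$, such that*

$$\|x^0-x^*\|\le\varepsilon,\qquad\|J(x)-I\|\le\varepsilon,\qquad\|J(x)-J(y)\|\le\varepsilon\|x-y\|\quad\text{for all }x,y, \tag{4.1}$$

*and for which at least one of the following statements is false.*

*(a) $x^k\to x^*$ and $\|\bar x^{k+1}\|=O(\|\bar x^k\|^2)$.*

*(b) For every $c\in\mathbb R^n$ there is a constant $K$ such that $|c^T\bar x^{k+1}|\le K|c^T\bar x^k|$ for all large $k$.*

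*In particular, some linear observable fails to converge Q-quadratically to its value at $x^*$.*

*Proof.* If every linear observable converged Q-quadratically to its value at $x^*$, both (a) and (b) would hold. It therefore suffices to prove the first assertion. We do so in four steps.

*Step 1: construction.* Fix a smooth $\chi:\mathbb R^n\to[0,1]$ with $\chi(y)=1$ for $\|y\|\le1/2$ and $\chi(y)=0$ for $\|y\|\ge1$. Let $C$ bound the norms of its first and second derivatives, and set $\delta=\min\{1/8,\varepsilon/C\}$. Fix also a dense sequence $w_1,w_2,\dots$ of distinct points of the unit sphere.

We define provisional roots $z^k$, radii $r_k$ and maps $F_k$, and write $\lambda_k=\|x^k-z^k\|$. Choose $z^0$ with $\lambda_0=\varepsilon/2$, and put $r_0=\lambda_0/2$ and $F_0(x)=x-z^0$.

At stage $k$, let $x^{k+1}$ be the point that the method produces from the data of $F_k$ at $x^0,\dots,x^k$. Define

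$$U_k=\left\{\frac{x^{k+1}-z}{\|x^{k+1}-z\|}\ :\ \|z-z^k\|<\delta r_k^2,\ z\ne x^{k+1}\right\}.$$

This is a nonempty open subset of the sphere, so it contains infinitely many $w_i$. Let $u^{k+1}$ be the one of least index that has not been chosen at an earlier stage, and let $z^{k+1}$ be a corresponding $z$. Put

$$g_k(x)=(z^{k+1}-z^k)\,\chi\!\left(\frac{x-z^k}{r_k}\right),\qquad F_{k+1}=F_k-g_k,\qquad r_{k+1}=\min\left\{\frac{r_k}4,\frac{\lambda_{k+1}}2\right\}.$$

*Step 2: the limit system.* Let $B_k$ be the closed ball of radius $r_k$ about $z^k$. Since $r_k\le1$, the ball $B_{k+1}$ lies within distance $3r_k/8$ of $z^k$. The shells $r_k/2\le\|x-z^k\|\le r_k$ are therefore pairwise disjoint.

The derivatives of $g_k$ are supported in the $k$-th shell, and

$$\|g_k\|\le\delta r_k^2,\qquad\|g_k'\|\le\varepsilon r_k,\qquad\|g_k''\|\le\varepsilon.$$

Thus $F=F_0-\sum_kg_k$ is continuously differentiable. Every $F_k$ satisfies the last two bounds in (4.1), and hence so does $F$.

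The point $x^*=\lim z^k$ lies in every $B_k$. Consequently $g_k(x^*)=z^{k+1}-z^k$ for all $k$, so that $F(x^*)=0$. Also $\|x^0-x^*\|\le\lambda_0+r_0\le\varepsilon$. The root is unique because $\|J-I\|\le\varepsilon<1$.

The points $x^0,\dots,x^k$ lie outside $B_k$, where $F=F_k$. By induction, the method applied to $F$ generates exactly the sequence $\{x^k\}$.

Moreover, $\|x^*-z^k\|\le2\delta r_k^2\le\delta r_k\lambda_k$, and $r_k\to0$. Hence $\bar x^k\ne0$ and

$$\bar x^k=\lambda_k\big(u^k+o(1)\big). \tag{4.2}$$

*Step 3: under (a), the error directions fill an open set.* Assume (a). By (4.2), $\lambda_k\to0$ and $\lambda_{k+1}=O(\lambda_k^2)$. The numbers $\theta_k=\lambda_k/(2r_k)$ satisfy

$$\theta_{k+1}=\max\{1,\ 4\theta_k\lambda_{k+1}/\lambda_k\},$$

so $\theta_k=1$ for all large $k$. Hence, for some $M\ge\delta$ and all large $k$,

$$\|x^{k+1}-z^k\|\le\lambda_{k+1}+\delta r_k^2\le Mr_k^2.$$

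For such $k$, the set $U_k$ contains a spherical cap of radius $\delta/M$. To see this, put $y=x^{k+1}-z^k$. If $y=0$, then $U_k$ is the whole sphere. Otherwise, for any unit $w$ with $\|w-y/\|y\|\|<\delta/M$, the point $z=x^{k+1}-\|y\|w$ satisfies $\|z-z^k\|<\delta r_k^2$.

By compactness of the sphere, one open cap $V$ of radius $\delta/(2M)$ is contained in infinitely many $U_k$. Every $w_i\in V$ is chosen at some stage. Otherwise a point of smaller index would be chosen at infinitely many stages, although each is chosen at most once. By (4.2), every point of $V$ is therefore a limit point of $\bar x^k/\|\bar x^k\|$.

*Step 4: failure of (b).* Let $W$ be the set of those $c$ for which $w\mapsto c^Tw$ takes both signs on $V$. It is open and nonempty. For each positive integer $K$, the set

$$G_K=\{c\in W:\ |c^T\bar x^{k+1}|>K|c^T\bar x^k|\ \text{for some }k\ge K\}$$

is open. We show that it is dense in $W$.

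Let $c\in W$. Since $V$ is connected, $c^Tw=0$ for some $w\in V$. By Step 3, we can choose $k\ge K$ such that the hyperplane orthogonal to $\bar x^k$ passes as close to $c$ as we wish. Again by Step 3, the later errors are not all parallel to $\bar x^k$. We may thus increase $k$, without changing the hyperplane, until $\bar x^{k+1}$ is not parallel to $\bar x^k$. The vectors $c'$ with $c'^T\bar x^{k+1}\ne0$ are then dense in the hyperplane, and those that lie in $W$ belong to $G_K$. This proves density.

By Baire's theorem, some $c$ lies in every $G_K$. For this $c$, statement (b) fails. ■

Theorems 3.1 and 4.1 together give an exact threshold. Let $n\ge2$ and let $\omega_k\ge1$ be nondecreasing. A method can guarantee, locally and for every system satisfying **A1**–**A2**, convergence with $|E_{k+1}|\le\omega_k|E_k|^2$ eventually for every linear observable if and only if $\omega_k$ is unbounded.

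## 5. Applications

Our first application is to interior-point methods. Consider minimizing $f(\xi)$ subject to $g(\xi)=0$ and $c(\xi)\ge0$, with three times continuously differentiable data and Lagrangian $\mathcal L$. With $x=(\xi,y,z)$, the primal-dual system is

$$F(x)=\big(\nabla_\xi\mathcal L(\xi,y,z),\ g(\xi),\ \operatorname{diag}(c(\xi))z\big)=0.$$

Assumptions **A1**–**A2** hold at a solution that satisfies linear independence of the active constraint gradients, second-order sufficiency and strict complementarity [7].

Let $v_1$ be the normalization of $(0,0,\mathbf 1)$, so that $h^k$ is asymptotically parallel to the usual barrier perturbation. If $t_k\to\infty$, then (3.3) shows that every product $c_i(\xi^k)z_i^k$ is eventually positive. One of its factors has a positive limit, so both are eventually positive.

We may therefore add the conditions $c(\xi^k)>0$ and $z^k>0$ to the test (3.8), and the proof of Theorem 3.2 is unchanged. Under **A4**, the resulting Newton iterates eventually satisfy these inequalities, and every primal variable, multiplier and residual converges Q-quadratically.

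Our second application is to methods with memory. Let $X=Y=\mathbb R^n$ with the Euclidean norm, let the $v_i$ be the coordinate vectors, and take $t_k=k+3$. We consider two cases:

- $q=0$ and $\nu=1$, where only $F$ is evaluated;
- $q=1$ and $0<\nu\le1$, where $F$ and $J$ are evaluated and $F''$ is assumed to be Hölder continuous with exponent $\nu$ near $x^*$.

Let $p\in(q+1,q+1+\nu)$ be the root of

$$p^{n+1}=(q+1)p^n+\nu. \tag{5.1}$$

For $q=0$, this is the classical R-order of the sequential secant method when its points remain in general position [14], a condition that implementations enforce by corrections [10]. Estimating a higher derivative from earlier data, as we do for $q=1$, is also classical [15]. Our point is that (2.2) supplies enough general position by itself, and that the order passes to all the observables of Theorem 3.1.

Put $y_j=x^{k-j}-x^k$ for $1\le j\le n$. Let $S_k$ be the matrix with columns $y_j/\|y_j\|$, and set

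$$\Lambda_k=\|S_k^{-1}\|\max_j\|y_j\|^\nu,$$

with $\Lambda_k=\infty$ when this is undefined. If

$$\Lambda_k\le\rho_k^{\,p-q-1}, \tag{5.2}$$

define a linear map $H_k$ by $H_ky_j=F^{(q)}(x^{k-j})-F^{(q)}(x^k)$, and compute $s^k$ from

$$\begin{aligned}q=0:&\quad H_ks^k=h^k-F(x^k),\\ q=1:&\quad J(x^k)\hat s=h^k-F(x^k),\qquad J(x^k)s^k=h^k-F(x^k)-\tfrac12(H_k\hat s)\hat s.\end{aligned} \tag{5.3}$$

If (5.2) fails and $q=0$, use (2.4) with a forward-difference Jacobian of increment $\rho_k$. If it fails and $q=1$, use the step of Lemma 2.1(ii) with $\ell=2$.

**Theorem 5.1.** *In either case above, suppose that* **A1**, **A2** *and* **A4** *hold. Then* **A3** *holds with $p$ given by (5.1), so that conclusions (i)–(iv) of Theorem 3.1 apply with $t_k=k+3$. Moreover, (5.2) holds for all large $k$. Each late iteration thus needs one evaluation of $F$ if $q=0$, and one of $F$ and $J$ if $q=1$.*

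*Proof.* The fallback steps satisfy **A3** by Lemma 2.1, since $p<q+2$.

Suppose that (5.2) holds and that $x^k$ is close to $x^*$. Since $\|S_k^{-1}\|\ge1$, the points $x^{k-j}$ are also close to $x^*$. Hölder continuity gives $\|(H_k-F^{(q+1)}(x^k))y_j\|=O(\|y_j\|^{1+\nu})$, and hence

$$\|H_k-F^{(q+1)}(x^k)\|=O(\Lambda_k)=O(\rho_k^{\,p-q-1}).$$

The step (5.3) is therefore defined and is $O(\rho_k)$. If $q=1$, we also have $s^k-\hat s=O(\rho_k^2)$. A Taylor expansion of degree $q+1$ yields

$$\|F(x^k+s^k)-h^k\|=O\big(\Lambda_k\rho_k^{q+1}+\rho_k^{q+1+\nu}\big)=O(\rho_k^{\,p}).$$

This proves **A3**, so Lemma 3.3 and Theorem 3.1 apply.

It remains to verify (5.2). By (3.4), $\|\bar x^k\|/\mu_{k-j-1}=O(\rho_k/\rho_{k-1})=O(e^{-k^2/2})$ for $1\le j\le n$. Thus (3.3) gives

$$J_*y_j/\mu_{k-j-1}=d(k-j+2)+O(e^{-k^2/2}).$$

The matrix with columns $d(k-j+2)$ is $D^{k-n+2}T$, where $D=\operatorname{diag}(2/\pi_i)$ and $T_{ij}=(2/\pi_i)^{n-j}$. As $T$ is a fixed nonsingular Vandermonde matrix, the inverse of $D^{k-n+2}T$ has norm $e^{O(k)}$. A perturbation of size $O(e^{-k^2/2})$ preserves this bound.

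Since $\|y_j\|=\Theta(\mu_{k-j-1})=\Theta(\rho_{k-j})$, we obtain $\Lambda_k\le e^{O(k)}\rho_{k-n}^\nu$.

Finally, $\rho_{j+1}\sim e^{(j+3)^2}\rho_j^{\,p}$ implies $\rho_k\ge e^{k^2}\rho_{k-n}^{\,p^n}$ for large $k$. By (5.1), $\nu p^{-n}=p-q-1$, and so

$$\Lambda_k\le e^{O(k)}\big(e^{-k^2}\rho_k\big)^{p-q-1}=o(\rho_k^{\,p-q-1}).\qquad■$$

## 6. Discussion

The conclusion of [9] asks whether some perturbations are preferable to others. Our results give one answer. A smooth path departs from its tangent by $O(\mu_k^2)$, which is smaller than the bound $O(\mu_{k-1}^2)$ on the linearization error. It therefore gives no control over observables that annihilate the tangent. The direction (2.2) approaches its limit more slowly than any positive power of $\mu_k$, and so lies outside the class considered in [9].

Some restriction on the observables is necessary. Let distinct points $x^k\ne x^*$ converge to $x^*$ in $\mathbb R^n$. The closed set formed by $x^*$ and the even iterates is the zero set of a $C^\infty$ function, whose error is alternately zero and nonzero. Nor can the index from which (3.7) holds be independent of $\phi$ when $n\ge2$. For each $k$, some nonzero linear observable has zero error at $x^k$, although its error is eventually nonzero.

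Theorem 4.1 concerns deterministic methods whose iterates are their evaluation points, and systems with no assumed smoothness beyond **A2**. One further evaluation of $F$ per iteration gives $p=3$ in Theorem 3.1, by Lemma 2.1(ii). A Hölder continuous second derivative gives $p>2$ without further evaluations, by Theorem 5.1.

All the results are asymptotic and assume exact arithmetic. The factor $e^{t^2}$ and the threshold $t^3$ were chosen to keep the proofs short. We have made no numerical experiments and claim nothing about performance in fixed precision.

## 7. Conclusion

Near a root with a nonsingular, Lipschitz continuous Jacobian, changing the right-hand side of the Newton system makes every regular or composite observable converge with order two, up to a factor that may diverge arbitrarily slowly. For finitely many prescribed regular observables, the factor can be made bounded. In particular, all components of the iterates and of the residuals of a finite system can be made to converge exactly Q-quadratically. In dimension at least two, no deterministic method that evaluates $F$ and $J$ only at its iterates can guarantee a bounded factor for all linear observables under these assumptions.
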